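# Minimax Sample Complexity of CVaR Based Risk Sensitive Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy learning usually targets social welfare, but a decision-maker may also need to protect the worst-off $\alpha$ fraction of the population. We study a weighted sum of welfare and the conditional value at risk (CVaR) of the covariate-conditional average policy effect (CAPE). The existing regret bound for the CVaR part has order $\kappa(\Pi)/(\alpha\varepsilon\sqrt n)$, where $\kappa(\Pi)$ is the Hamming entropy integral and $\varepsilon$ is the overlap constant. We show that, for every policy class $\Pi$, the optimal leading term is $\kappa(\Pi)/\sqrt{\alpha\varepsilon n}$. A learner that must return a member of $\Pi$ loses at most a further factor $\sqrt{\log(e/\alpha)}$, and this loss is unavoidable for linear rules. Our guarantees hold in finite samples and need quantile regularity only at the optimal policy. We also determine the cost of estimating the nuisance functions, which gives the minimax regret up to universal constants.

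## 1 Introduction

Treatment rules in medicine, education and social programs are often learnt from logged data. The usual criterion is the average reward, or *social welfare* (Kitagawa & Tetenov, 2018; Athey & Wager, 2021; Zhou et al., 2023). A rule with high welfare can still serve a minority badly.

Anonymous (n.d.) therefore proposed to put weight $\lambda$ on welfare and weight $1-\lambda$ on the $\alpha$-level CVaR of CAPE. For rewards in $[0,1]$, fixed confidence and $n$ beyond an unspecified threshold, their Theorem 4.3 bounds the regret by a constant multiple of

$$\lambda\,\kappa(\Pi)\sqrt{\frac qn}+(1-\lambda)\frac{\kappa(\Pi)+\bar F_\alpha}{\alpha\varepsilon\sqrt n}.\tag{1}$$

Here $q=O(1/\varepsilon)$ is a second moment of the scores, and $\bar F_\alpha$ bounds the density of CAPE at its $\alpha$-quantile for *every* policy in $\Pi$. The outcome model must converge at rate $o_p(n^{-1/4})$ in supremum norm. No lower bound is given.

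Risk sensitivity matters most when $\alpha$ is small, and there (1) asks for order $(\alpha\varepsilon)^{-2}$ samples. This paper shows that order $(\alpha\varepsilon)^{-1}$ is necessary and sufficient.

### 1.1 Our Contributions

**Policy CVaR Inference.** The usual debiased estimator replaces the kink in the CVaR formula by a tangent, which can overrate a policy. We use a chord instead. Up to sampling and nuisance error, the resulting estimator overrates no policy, whatever its CAPE distribution (Theorem 3.3).

**Risk Sensitive Policy Learning.** We give a learner whose regret has leading term

$$\Big(\lambda+\frac{1-\lambda}{\sqrt\alpha}\Big)\frac{\kappa(\Pi)}{\sqrt{\varepsilon n}}.$$

It follows a policy in $\Pi$ except where the outcome model shows the action to be clearly inferior. A *proper* version, which stays in $\Pi$, pays $\sqrt{\log(e/\alpha)}$ more in the CVaR part (Theorem 4.1). Both improve the CVaR part of (1) under weaker assumptions. We state the welfare part in its worst-case form and claim no gain there.

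**Lower Bounds.** The sampling term and both nuisance terms are optimal for every class. The logarithm is necessary for proper learning of linear rules and of rationing rules (Theorem 5.1).

### 1.2 Related Works

**CVaR of conditional means.** The tangent estimator is due to Kallus (2023). Mandal (2026) studies a related covariate-robust objective and obtains a CVaR bound proportional to $1/(\alpha\varepsilon\sqrt n)$. The closest result on the tail level is by Burgh & Melo (2026). For classes of VC dimension $V$ in a marginal treatment effect model, they obtain the minimax rate $\sqrt{V/(\alpha n)}$ up to logarithmic factors. Their lower bound holds with known conditional means. We determine the logarithms, the dependence on overlap, and the cost of unknown conditional means.

**Risk of realized outcomes.** Qi et al. (2023), Fan et al. (2025) and Wan et al. (2026) optimize risk measures of $Y(\pi(X))$. In that problem the kink acts on an observed reward. In ours it acts on an unknown regression function.

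**Techniques.** Chord bounds go back to the Edmundson–Madansky inequality (Madansky, 1959). Using pessimism to move an assumption from all policies to the optimal one follows Jin et al. (2022). A square-root-logarithmic penalty for proper learners is known in agnostic classification (Hanneke et al., 2024), and our rationing example is in that spirit. Our nuisance lower bounds use the random-sign method of Robins et al. (2009), in the structure-agnostic framework of Balakrishnan et al. (2023) and Jin & Syrgkanis (2024).

## 2 Preliminaries

We observe $n$ independent copies of $Z=(X,A,Y)$. The action $A\in\mathcal A=[M]$ is drawn from $\pi_0(\cdot\mid X)$. We write $P_n$ for the empirical measure, $u^-=\min(u,0)$ and $u_+=\max(u,0)$. The constants $c,C>0$, and those implicit in $\asymp$, are universal.

**Assumption 2.1 (Regularity).** $Y=Y(A)$, the potential rewards lie in $[0,1]$ and are independent of $A$ given $X$, and $\pi_0(a\mid x)\ge\varepsilon$ for all $a,x$.

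Let $\mu_a(x)=\mathbb E[Y(a)\mid X=x]$. The CAPE of a deterministic policy $\pi$ is $\mu_\pi(x)=\mu_{\pi(x)}(x)$. We use this subscript convention for all action-indexed functions.

Estimates $\hat\mu_a\in[0,1]$ and $\hat\pi_0\in[\varepsilon,1]$ are fitted on independent data and treated as fixed. Their errors are

$$\zeta(x)=\max_a|\hat\mu_a(x)-\mu_a(x)|,\qquad \rho(x)=\max_a\Big|\frac{\pi_0(a\mid x)}{\hat\pi_0(a\mid x)}-1\Big|.$$

### 2.1 Policy Conditional Value at Risk

The welfare is $\mathcal Q(\pi)=\mathbb E\mu_\pi$. For $\alpha\in(0,1]$, the policy CVaR (Rockafellar & Uryasev, 2000) is

$$\mathcal V_\alpha(\pi)=\sup_\beta\Big\{\beta+\frac1\alpha\mathbb E(\mu_\pi-\beta)^-\Big\}=\min_{0\le W\le1,\ \mathbb EW=\alpha}\frac1\alpha\mathbb E[W\mu_\pi].\tag{2}$$

The supremum is attained at the lower $\alpha$-quantile $\beta_\pi$ of $\mu_\pi(X)$. The mass near this quantile is $\omega_\pi(u)=P(|\mu_\pi-\beta_\pi|\le u)$.

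### 2.2 Policy Class Complexity

Let $N_H(\eta,\Pi)$ be the largest $\eta$-covering number of $\Pi$ in normalized Hamming distance, over finite lists of points with repetitions allowed. Set $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(u^2,\Pi)}\,du$. We assume $|\Pi|\ge2$, $\kappa(\Pi)<\infty$, and the usual separability condition for suprema of empirical processes.

Let $d$ be the VC dimension of the functions $(x,T)\mapsto\mathbb 1\{\pi(x)\in T\}$, $\pi\in\Pi$, where $T$ ranges over subsets of $\mathcal A$. Dimensions of this kind were introduced by Ben-David et al. (1995). The following consequence of Haussler's bound is proved in Appendix B.1.

**Lemma 2.2.** *We have $\log N_H(\eta,\Pi)\le Cd\log(e/\eta)$ for $\eta\in(0,1]$. On some list of $d$ points, at least $e^{d/8}$ policies have pairwise Hamming distance at least $1/4$. Moreover, $d\ge1$ and $d\asymp\kappa(\Pi)^2$.*

## 3 Policy CVaR Inference

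Define the weighted residuals

$$\xi_a(Z)=\frac{\mathbb 1\{A=a\}}{\hat\pi_0(a\mid X)}\big(Y-\hat\mu_a(X)\big).$$

The tangent score is $\beta+\alpha^{-1}\mathbb 1\{\hat\mu_\pi\le\beta\}(\hat\mu_\pi+\xi_\pi-\beta)$. To see its weakness, suppose that $\hat\pi_0=\pi_0$, $\hat\mu_\pi\equiv1/2$, and $\mu_\pi=1/2\pm r$ with equal probability. At $\beta=1/2$ the score has mean $1/2$, while $\mathcal V_\alpha(\pi)=1/2-r$ for $\alpha\le1/2$. One irregular policy can thus mislead the learner.

Fix a bandwidth $h\in(0,1]$. We use the chord of $y\mapsto(z+y)^-$ through $y=\pm h$:

$$\ell(z,y)=\frac{(z-h)^-+(z+h)^-}{2}+w(z)\,y,\qquad w(z)=\frac{(z+h)^--(z-h)^-}{2h}\in[0,1].$$

**Lemma 3.1 (Chord bounds).** *For all real $z,y$,*

$$(z+y)^--\tfrac h2\mathbb 1\{|z|<h\}\ \le\ \ell(z,y)\ \le\ (z+y)^-+(|y|-h)_+.$$

The proof is in Appendix B.2. Our score is

$$\phi(\pi,\beta;Z)=\beta+\frac1\alpha\,\ell\big(\hat\mu_\pi(X)-\beta,\ \xi_\pi(Z)\big).$$

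The method has two versions. Each assigns to $\pi\in\Pi$ a deployed policy $\tilde\pi$ and a screening function $\chi_\pi$. Let $\hat m=\max_a\hat\mu_a$.

- **Proper version.** Set $\tilde\pi=\pi$, $\chi_\pi=\hat\mu_\pi$ and $D=d\log(e/\alpha)$.
- **Override version.** Set $\tilde\pi(x)=\pi(x)$ if $\hat\mu_\pi(x)\ge\hat m(x)-3h$. Otherwise let $\tilde\pi(x)$ be the first action maximizing $\hat\mu_a(x)$. Set $\chi_\pi=\hat m$ and $D=d$.

The estimators are $\hat{\mathcal Q}(\pi)=P_n(\hat\mu_{\tilde\pi}+\xi_{\tilde\pi})$ and

$$\hat{\mathcal V}(\pi)=\max\big\{P_n\phi(\tilde\pi,\beta):\ \beta\le1,\ P_n(\chi_\pi<\beta+4h)\le7\alpha\big\}.\tag{3}$$

We call $(\pi,\beta)$ *admissible* if it meets these constraints. Admissibility ensures that only $O(\alpha n)$ residuals enter each estimate. Overriding ensures that they come from the same $O(\alpha n)$ observations for all policies, which removes the logarithm from $D$.

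### 3.1 Uniform Accuracy of the Estimator

Fix $\Delta\in(0,1/8]$ and put $t=\log(1/\Delta)$.

**Assumption 3.2 (Sample size).** $\|\rho\|_2^2\le\alpha$, and $\alpha\varepsilon n\ge C_0\big(d\log(e/\alpha)\log^2(e/\varepsilon)+t\big)$ for a sufficiently large universal $C_0$.

The sampling errors are

$$S=\sqrt{\frac{d+t}{\varepsilon n}},\qquad S_\alpha=\sqrt{\frac{D+t}{\alpha\varepsilon n}}.$$

The bias terms are

$$B_\alpha=\sup_{0\le W\le1,\ \mathbb EW\le\alpha}\frac{\mathbb E[W\zeta\rho]}\alpha,\qquad \tau=\mathbb E(\zeta-h)_+,\qquad K_\pi=h\min\Big\{1,\frac{\omega_\pi(6h)}\alpha\Big\}.$$

**Theorem 3.3.** *Under Assumptions 2.1 and 3.2, in either version, with probability at least $1-\Delta$, every $\pi\in\Pi$ satisfies*

1. $\hat{\mathcal V}(\pi)\le\mathcal V_\alpha(\tilde\pi)+C(S_\alpha+B_\alpha+\tau/\alpha)$;
2. $\hat{\mathcal V}(\pi)\ge\mathcal V_\alpha(\pi)-C(S_\alpha+B_\alpha+\tau/\alpha+K_\pi)$;
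3. $|\hat{\mathcal Q}(\pi)-\mathcal Q(\tilde\pi)|\le C(S+B_1)$.

Quantile regularity enters only the second bound. The proof is in Appendix A.1.

## 4 CVaR Based Risk Sensitive Policy Learning

### 4.1 Weighted Policy Value

For $\lambda\in[0,1]$, let $\mathcal U=\lambda\mathcal Q+(1-\lambda)\mathcal V_\alpha$, and let $\pi^*$ maximize $\mathcal U$ over $\Pi$. The regret is $R(\hat\pi)=\mathcal U(\pi^*)-\mathcal U(\hat\pi)$.

### 4.2 The Learning Algorithm

> **Algorithm 1 (Chord learning).**
> **Input:** data, $\Pi$, $\alpha$, $\lambda$, $h$, the estimates $\hat\mu,\hat\pi_0$, and a version.
> Find $\pi\in\Pi$ maximizing $\lambda\hat{\mathcal Q}(\pi)+(1-\lambda)\hat{\mathcal V}(\pi)$.
> **Output:** $\hat\pi=\tilde\pi$.

In the override version, the admissible $\beta$ form a closed half-line that does not depend on $\pi$. The score is piecewise linear in $\beta$, with knots among the values $\hat\mu_a(X_i)\pm h$. The exact maximizer is therefore found by solving at most $2nM+1$ ordinary welfare problems of the form $\max_{\pi\in\Pi}\sum_i\Gamma_i(\pi(X_i))$.

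### 4.3 Main Regret Analysis

We apply the first bound of Theorem 3.3 to the selected policy and the second to $\pi^*$. The details are in Appendix A.2.

**Theorem 4.1.** *Under Assumptions 2.1 and 3.2, the proper version satisfies, with probability at least $1-\Delta$,*

$$R(\hat\pi)\le C\lambda\Big(\sqrt{\frac{d+t}{\varepsilon n}}+B_1\Big)+C(1-\lambda)\Big(\sqrt{\frac{D+t}{\alpha\varepsilon n}}+B_\alpha+\frac\tau\alpha+K_{\pi^*}\Big),\tag{4}$$

*with $D=d\log(e/\alpha)$. The learner that runs the override version when $1-\lambda>\alpha$, and the proper version otherwise, satisfies (4) with $D=d\asymp\kappa(\Pi)^2$.*

**Corollary 4.2.** *Fix the problem and let $n\to\infty$. Suppose that Assumption 2.1 holds, that $\omega_{\pi^*}(u)=O(u)$, and that for some $p\in[2,\infty]$,*

$$h=o(n^{-1/4}),\quad \|\zeta\|_p=o_p(h^{1+1/p}),\quad \|\rho\|_2=o_p(1),\quad \|\zeta\|_2\|\rho\|_2=o_p(n^{-1/2}).$$

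*Then both learners satisfy $R(\hat\pi)\le C\lambda S+C(1-\lambda)S_\alpha$ with probability $1-\Delta-o(1)$.*

The assumptions behind (1), with the estimation rates taken for each action, give the case $p=\infty$ for a suitable $h$. If no such $h$ is known, the choice $h=n^{-1/4}$ adds at most $C(1-\lambda)\bar F_\alpha/(\alpha\sqrt n)$. This is within the corresponding term of (1).

## 5 Minimax Optimality

We allow covariates $(X,U)$ with $U\in[0,1]^2$, where members of $\Pi$ use only $X$. This leaves $\kappa(\Pi)$ unchanged. A statement about every class needs some such enlargement, since on a one-point covariate space CVaR equals welfare.

Fix $p\in[2,\infty]$ and $L\in[48,\infty]$. The model consists of all distributions and nuisance estimates satisfying Assumption 2.1 and

$$\|\zeta\|_p\le r,\qquad\|\rho\|_2\le s,\qquad\omega_{\pi^*}(u)\le Lu\quad(u>0)$$

for some optimal $\pi^*$. A learner receives the sample and the estimates, and may output any policy based on $(X,U)$. Let $\mathfrak R$ be the infimum of the $x$ for which some learner has $\mathbb P(R>x)\le\Delta$ throughout the model. Define $\mathfrak R^{\rm prop}$ in the same way for learners with output in $\Pi$.

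Put $r_\alpha=r\alpha^{-1/p}$ and $y=\min\{1,Lr_\alpha/\alpha\}$, and define

$$\Psi(D)=\lambda\Big(\sqrt{\frac{d+t}{\varepsilon n}}+rs\Big)+(1-\lambda)\Big(\sqrt{\frac{D+t}{\alpha\varepsilon n}}+\frac{r_\alpha s}{\sqrt\alpha}+r_\alpha\,y^{\frac{p-1}{p+1}}\Big).$$

Exponents at $p=\infty$ are understood as limits.

**Theorem 5.1.** *Suppose that $n$ satisfies Assumption 3.2, and that $\alpha\le1/2$, $\varepsilon\le1/(2M)$, $s\le\sqrt\alpha$ and $S_\alpha\le r_\alpha\le1$, with $D$ as below.*

1. *Let $D=d$. For every policy class, $\mathfrak R\asymp\Psi(D)$.*
2. *Let $D=d\log(e/\alpha)$. For every class, $\mathfrak R^{\rm prop}\le C\Psi(D)$. For every $k\ge1$, we have $\mathfrak R^{\rm prop}\asymp\Psi(D)$ for the following two-action classes:*
   - *rationing rules on $[k]\times[\lfloor1/\alpha\rfloor]$, which give action 2 to exactly one point in each of the $k$ rows;*
   - *linear rules $x\mapsto1+\mathbb 1\{\theta_0+\theta^\top x>0\}$ on $\mathbb R^{2k}$, provided $S_\alpha\le\alpha$.*

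The proof is in Appendix A.3. The condition $r_\alpha\ge S_\alpha$ says that the outcome model is not already more accurate than the sampling error.

For fixed $\lambda<1$ and $L<\infty$ and known propensities, the theorem shows that root-$n$ regret is attainable exactly when $r=O(n^{-(p+1)/(4p)})$. The threshold is $n^{-1/4}$ in supremum norm and $n^{-3/8}$ in $L_2$. The underlying exponent $2p/(p+1)$ is the one in the comparison inequalities of Audibert & Tsybakov (2007). When $L=\infty$ the regret has order $r$, so regularity at $\pi^*$ cannot be dropped.

## References

Anonymous. Sample complexity of CVaR based risk sensitive policy learning. Manuscript under review, n.d.

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.

J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

S. Balakrishnan, E. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

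S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences*, 1995.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

J. Burgh and E. Melo. Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617, 2026.

Y. Fan, Y. Qi, and G. Xu. Policy learning with $\alpha$-expected welfare. arXiv:2505.00256, 2025.

S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. *FOCS*, 2024.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint, 2024.

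Y. Jin, Z. Ren, Z. Yang, and Z. Wang. Policy learning "without" overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.

N. Kallus. Treatment effect risk: bounds and inference. *Management Science*, 2023.

T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.

A. Madansky. Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics*, 1959.

D. Mandal. Distributionally-robust policy learning with observational data. arXiv:2610.25591, 2026.

Z. Qi, J.-S. Pang, and Y. Liu. On robustness of individualized decision rules. *Journal of the American Statistical Association*, 2023.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

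A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Wan, Y. Li, and X. Wu. Pessimistic risk-aware policy learning in contextual bandits. arXiv:2605.15620, 2026.

Z. Zhou, S. Athey, and S. Wager. Offline multi-action policy learning: generalization and optimization. *Operations Research*, 2023.

## A Deferred Proofs of the Main Results

The standard facts (H1)–(H6) are stated in Appendix C.

### A.1 Proof of Theorem 3.3

Define the *masked policies* $v_{\pi,b}(x)=\tilde\pi(x)\mathbb 1\{\hat\mu_{\tilde\pi}(x)<b\}$, with values in $\{0\}\cup\mathcal A$. In both versions, $v_{\pi,b}$ vanishes outside $\{\chi_\pi<b+3h\}$. Let

$$\mathcal F=\{v_{\pi,b}:\ P(\chi_\pi<b+3h)\le15\alpha\}.$$

The next two lemmas hold under the assumptions of the theorem. They are proved in Appendices B.3 and B.4.

**Lemma A.1.** *With probability at least $1-2\Delta/5$, all sets $F=\{\chi_\pi<b\}$ satisfy $PF\le2P_nF+\alpha$ and $P_nF\le2PF+\alpha$. Also, $\mathbb E\sup_{F:\,PF\le15\alpha}P_nF\le C\alpha$.*

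**Lemma A.2.** *Let $g_0=0$. For $a\in\mathcal A$, let $|g_a|\le2/\varepsilon$ and $\mathbb E[g_a(Z)^2\mid X]\le4(1+\rho(X))/\varepsilon$. Each of the following holds with probability at least $1-\Delta/5$:*

$$\sup_{v\in\mathcal F}|(P_n-P)g_v|\le C\alpha S_\alpha,\qquad\sup_{\pi\in\Pi}|(P_n-P)g_{\tilde\pi}|\le CS.$$

By Assumption 2.1,

$$|\xi_a|\le\frac1\varepsilon,\qquad\mathbb E[\xi_a^2\mid X]\le\frac{1+\rho}\varepsilon,\qquad\big|\mathbb E[\xi_a\mid X]-(\mu_a-\hat\mu_a)\big|\le\zeta\rho.\tag{5}$$

Apply the first bound of Lemma A.2 to $g_a=1$ and to $g_a=\xi_a$, and the second to $g_a=\hat\mu_a+\xi_a$. We work on the intersection of these three events with that of Lemma A.1. Claim 3 then follows from (5).

**Admissible scores.** If $(\pi,\beta)$ is admissible, then $P(\chi_\pi<\beta+4h)\le15\alpha$. Hence $v_{\pi,b}\in\mathcal F$ for all $b\le\beta+h$. For $u\ge0$,

$$w(u-\beta)=\frac1{2h}\int_{\beta-h}^{\beta+h}\mathbb 1\{u<b\}\,db,\qquad(u-\beta\pm h)^-=-\int_0^{(\beta\mp h)_+}\mathbb 1\{u<b\}\,db.$$

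Since $\beta+h\le2$, these identities give $|(P_n-P)\phi(\tilde\pi,\beta)|\le CS_\alpha$. They also give $\mathbb E\,w(\hat\mu_{\tilde\pi}-\beta)\le15\alpha$. Write $\ell_{\pi,\beta}=\ell(\hat\mu_{\tilde\pi}-\beta,\ \mu_{\tilde\pi}-\hat\mu_{\tilde\pi})$. By (5),

$$\Big|P_n\phi(\tilde\pi,\beta)-\beta-\frac1\alpha\mathbb E\ell_{\pi,\beta}\Big|\le CS_\alpha+15B_\alpha.\tag{6}$$

Lemma 3.1 gives $\mathbb E\ell_{\pi,\beta}\le\mathbb E(\mu_{\tilde\pi}-\beta)^-+\tau$. With (2) and (6), this proves claim 1.

**A pointwise lower bound.** Fix $x$. Put $u=\mu_\pi-\beta$, $\tilde u=\mu_{\tilde\pi}-\beta$, $\tilde z=\hat\mu_{\tilde\pi}-\beta$ and $\zeta_h=(\zeta-h)_+$. We show that

$$\ell_{\pi,\beta}\ge u^--\tfrac h2\mathbb 1\{|u|\le3h\}-3\zeta_h.\tag{7}$$

Lemma 3.1 gives $\ell_{\pi,\beta}\ge\tilde u^--\frac h2\mathbb 1\{|\tilde z|<h\}$. Without an override, $\tilde u=u$. With an override, $\tilde u\ge u+3h-2\zeta\ge u+h-2\zeta_h$. Thus (7) holds if $|\tilde z|\ge h$, or $|u|\le3h$, or $\zeta_h\ge h$.

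In the remaining case $\zeta<2h$, so $|\tilde u|<3h<|u|$ and an override has occurred. Since $u\le\tilde z+\zeta<3h$, we must have $u<-3h$. Then $\tilde u^-\ge u^-+h-2\zeta_h$, and (7) holds again.

**An admissible threshold.** Note that $\chi_\pi\ge\mu_\pi-\zeta$ and $P(\mu_\pi<\beta_\pi)\le\alpha$.

Suppose first that $\omega_\pi(6h)\le\alpha$ and $\tau\le\alpha h$. Take $\beta=\beta_\pi$. By Markov's inequality,

$$P(\chi_\pi<\beta+4h)\le P(\mu_\pi<\beta_\pi+6h)+P(\zeta>2h)\le3\alpha.$$

The pair is admissible by Lemma A.1, and (7) gives

$$\beta+\alpha^{-1}\mathbb E\ell_{\pi,\beta}\ge\mathcal V_\alpha(\pi)-K_\pi-3\tau/\alpha.$$

Otherwise $h\le K_\pi+\tau/\alpha$. Take $\beta=\beta_\pi-5h-\tau/\alpha$. This pair is admissible because

$$P(\chi_\pi<\beta+4h)\le P(\mu_\pi<\beta_\pi)+P(\zeta>h+\tau/\alpha)\le2\alpha.$$

Lowering the threshold reduces the expression maximized in (2) by at most $\beta_\pi-\beta$. Moreover, $\{|u|\le3h\}\subseteq\{\mu_\pi<\beta_\pi\}$. Hence (7) gives

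$$\beta+\alpha^{-1}\mathbb E\ell_{\pi,\beta}\ge\mathcal V_\alpha(\pi)-6h-4\tau/\alpha.$$

In both cases (6) proves claim 2. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

The empirical objective of the selected policy is at least that of $\pi^*$. Bound the former from above by claims 1 and 3 of Theorem 3.3, and the latter from below by claims 2 and 3. This gives (4) with the additional term $\lambda(\mathcal Q(\pi^*)-\mathcal Q(\tilde\pi^*))$.

In the proper version this term is zero. In the override version it is at most $2\tau$, because $\mu_{\tilde\pi}\ge\mu_\pi-2\zeta_h$. If $1-\lambda>\alpha$, then $2\tau\le2(1-\lambda)\tau/\alpha$, as required.

If $1-\lambda\le\alpha$, the CVaR sampling term of the proper version is at most

$$(1-\lambda)\sqrt{\frac{\log(e/\alpha)}\alpha}\,S\le\sqrt{\alpha\log(e/\alpha)}\,S\le S\le\lambda S+(1-\lambda)\frac S{\sqrt\alpha}.$$

So (4) holds with $D=d$ in this case too.

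For the corollary, Assumption 3.2 holds with probability tending to one. We have $K_{\pi^*}=O(h^2)$ and $B_1,B_\alpha\le\|\zeta\|_2\|\rho\|_2/\alpha$. For $p<\infty$, $\tau\le\|\zeta\|_p^p/h^{p-1}=o_p(h^2)$. For $p=\infty$, $\tau=0$ with probability tending to one. All bias terms are therefore $o_p(n^{-1/2})$. ∎

### A.3 Proof of Theorem 5.1

**Upper bounds.** Take $h=r_\alpha y^{-1/(p+1)}$. Considering $y<1$ and $y=1$ separately shows that $h\le1$ and

$$\min\{1,Lh/\alpha\}=y^{p/(p+1)}.\tag{8}$$

For $p<\infty$ we have $\tau/\alpha\le r_\alpha^p/h^{p-1}$, and for $p=\infty$ we have $\tau=0$. Hence $K_{\pi^*}+\tau/\alpha\le7r_\alpha y^{(p-1)/(p+1)}$. Hölder's inequality gives $B_1\le rs$ and $B_\alpha\le r_\alpha s/\sqrt\alpha$. Now apply Theorem 4.1.

**Setup for the lower bounds.** It suffices to obtain each summand of $\Psi$ separately. Rewards are Bernoulli, and $U_1,U_2$ are independent uniforms, independent of $X$. Put $\gamma=6/L\le1/8$.

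In Steps 1–4, given $(X,U_2)$, the CAPE of each $\pi\in\Pi$ is piecewise affine in $U_1$, with slope $\gamma$ and at most three pieces. For finite $L$ its density is thus at most $L/2$, and the condition on $\omega_\pi$ holds for every policy in $\Pi$.

Let $f(u)=\frac14+\frac14\mathbb 1\{u>\alpha\}+\gamma u$. If $|\mu_\pi-f(U_1)|\le1/8$, then $\{U_1\le\alpha\}$ is a worst-off $\alpha$ fraction, and

$$\mathcal U(\pi)=\mathbb E[W_0\,\mu_\pi],\qquad W_0=\lambda+\frac{1-\lambda}\alpha\mathbb 1\{U_1\le\alpha\}.\tag{9}$$

For $g\in\{1,\alpha\}$, write $W_0\mathbb 1\{U_1\le g\}\,dP=\Lambda_g\,d\nu_g$, with $\nu_g$ a probability measure. Then $\Lambda_1\ge\lambda$ and $\Lambda_\alpha\ge1-\lambda$, and $X$ has the same law under $\nu_g$ as under $P$.

**Step 1: sampling terms.** Let $X$ be uniform on the list in Lemma 2.2, and let $\pi_1,\pi_2,\dots$ be the separated policies. Give each action $a\ne1$ propensity $\varepsilon$. In instance $j$, set $\mu_1=f(U_1)$ and

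$$\mu_a=f(U_1)+\delta\,\mathbb 1\{U_1\le g\}\big(2\cdot\mathbb 1\{a=\pi_j(X)\}-1\big),\qquad a\ne1.$$

Take $\hat\pi_0=\pi_0$, $\hat\mu_a=f(U_1)$ and $\delta=c\sqrt{\max(d,t)/(g\varepsilon n)}$. Since $p\ge2$ and $S_\alpha\le r_\alpha\le1$, we have $\delta\le1/8$ and $\|\zeta\|_p=\delta g^{1/p}\le r$.

The policy $\pi_j$ is pointwise optimal, and (9) gives $R(\hat\pi)\ge\Lambda_g\delta\,\nu_g(\hat\pi\ne\pi_j)$. The test that selects the separated policy nearest to $\hat\pi$ can therefore err only if $R(\hat\pi)\ge\Lambda_g\delta/8$.

Compare instance $j$ with the reference instance in which all actions $a\ne1$ receive the negative perturbation. They differ only on $\{U_1\le g,\ A=\pi_j(X)\ne1\}$, which has probability at most $g\varepsilon$. The KL divergence of the samples is thus at most $Cng\varepsilon\delta^2$. The same bound holds between any two instances.

Use the first part of (H6) if $d\ge t$, and the second otherwise. For small $c$, the test errs with probability greater than $\Delta$ in some instance. The two choices of $g$ give both sampling terms of $\Psi(d)$.

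**Hidden signs.** In Steps 2 and 3, fix $X$ at a point where two members of $\Pi$ take different actions $a_1,a_2$. Set $\hat\pi_0=1/M$. All other actions have known mean $\gamma U_1$ and are dominated, so we may assume that $\hat\pi$ uses only $a_1,a_2$.

Divide $[0,1]$ into $m$ equal intervals and draw an independent fair sign for each. Let $\sigma(U_2)$ equal that sign on the left half of the interval and its negative on the right half. Independently draw $\vartheta\in\{1,2\}$ uniformly. The action $a_\vartheta$ will be the inferior one.

In both steps, the conditional law of $(A,Y)$, averaged over the sign, does not depend on $\vartheta$. With probability at least $1-n^2/m$, the observed values of $U_2$ lie in distinct intervals. Given such covariates, the actions and rewards are independent of $\vartheta$ and of the unvisited signs.

Consequently, let $\nu$ be any fixed law of $U$ with bounded density. As $m\to\infty$, with probability at least $1/2-o(1)$,

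$$\nu(\hat\pi=a_\vartheta)\ge\tfrac12,\qquad\int\sigma\,\mathbb 1\{\hat\pi=a_\vartheta\}\,d\nu=o(1).\tag{10}$$

For the second statement, visited intervals contribute $O(n/m)$, and the others contribute a centered sum with conditional variance $O(1/m)$. Any regret bound implied by (10) therefore holds with probability above $1/8$ in some fixed instance.

**Step 2: product terms.** Put $s'=s/(2\sqrt g)\le1/2$ and $r'=rg^{-1/p}/16\le1/16$. Start from uniform propensities and means $f(U_1)$ for both actions, and use these as the estimates. On $\{U_1\le g\}$, change the true functions to

$$\pi_0(a_\vartheta\mid\cdot)=\frac{1+s'\sigma}M,\quad\pi_0(a_{3-\vartheta}\mid\cdot)=\frac{1-s'\sigma}M,\quad\mu_{a_\vartheta}=f(U_1)+r'(\sigma-s').$$

Overlap holds, $\|\rho\|_2\le s$ and $\|\zeta\|_p\le r$. The product $(1+s'\sigma)(\sigma-s')$ averages to zero over the sign, so the averaged law is the unperturbed one. By (9), and by (10) with $\nu=\nu_g$,

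$$R(\hat\pi)\ge\Lambda_gr'\int(s'-\sigma)\mathbb 1\{\hat\pi=a_\vartheta\}\,d\nu_g\ge\Lambda_gr's'/2-o(1).$$

The two choices of $g$ give $c\lambda rs$ and $c(1-\lambda)r_\alpha s/\sqrt\alpha$.

**Step 3: the quantile term.** Use uniform propensities and the $h$ of (8). Put $l=\min\{\alpha,Lh\}/48$ and $I=[\alpha-l,\alpha+l]$. Both estimates, and the mean of $a_{3-\vartheta}$, equal $\frac12+\gamma U_1$. Set

$$\mu_{a_\vartheta}=\tfrac12+\gamma U_1+\tfrac h4\sigma\,\mathbb 1\{U_1\in I\}.$$

By (8), $\|\zeta\|_p\le h(2l)^{1/p}\le r$.

The set $\{U_1<\alpha-l\}\cup\{U_1\in I,\ \sigma=-1\}$ has probability $\alpha$. Using its indicator as $W$ in (2) gives

$$\alpha\mathcal V_\alpha(\hat\pi)\le\alpha\mathcal V_\alpha(a_{3-\vartheta})+\frac{\gamma l^2}2-\frac h4P(U_1\in I,\ \sigma=-1,\ \hat\pi=a_\vartheta).$$

Apply (10) to the law of $U$ given $U_1\in I$. The last probability is then at least $l/2-o(1)$, and $\mathcal Q(\hat\pi)=\mathcal Q(a_{3-\vartheta})+o(1)$. Since $\gamma l\le h/8$,

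$$R(\hat\pi)\ge(1-\lambda)\frac{lh}{16\alpha}-o(1).$$

By (8), $lh/\alpha=r_\alpha y^{(p-1)/(p+1)}/48$. This proves part 1.

Steps 1–3 also apply to proper learners. For part 2 it remains to obtain $(1-\lambda)\sqrt{d\log(e/\alpha)/(\alpha\varepsilon n)}$. If $\alpha>1/8$, Step 1 already does so. Assume $\alpha\le1/8$.

In Steps 4 and 5, instances are indexed by the separated vectors $v\in[H]^k$ of (H2). Action 2 has known propensity $\varepsilon$, and

$$\delta=c\sqrt{k\log H/(\alpha\varepsilon n)}.$$

The instance with $\delta=0$ supplies both $\hat\mu$ and the reference law. Each instance differs from it only under action 2, by $\delta$, on covariate mass at most $\alpha$. Hence $\|\zeta\|_p\le r$, and the KL divergence is at most $Cn\alpha\varepsilon\delta^2$. By (H6), every test of $v$ errs with probability at least $1/4$ in some instance.

**Step 4: rationing rules.** Here $H=\lfloor1/\alpha\rfloor$ and $d=k$. Let $X=(i,j)$ be uniform, and set

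$$\mu_1=\tfrac12+\gamma U_1,\qquad\mu_2=\mu_1-\mathbb 1\{U_1\le\alpha H\}\big(\tfrac14-\delta\,\mathbb 1\{j=v_i\}\big).$$

Under the rule indexed by $v'$, the worst-off $\alpha$ fraction is $\{j=v_i',\ U_1\le\alpha H\}$. Both welfare and CVaR are maximized at $v'=v$, and the regret is at least $(1-\lambda)\delta\,|\{i:v_i'\ne v_i\}|/k$. An error of the nearest-vector test thus implies regret at least $(1-\lambda)\delta/8$.

**Step 5: linear rules.** Here $d=2k+1$. Put $H=\lfloor1/(2\alpha)\rfloor$ and $w_0=\alpha/(4k)$. The condition $S_\alpha\le\alpha$ ensures $\delta\le\alpha/8$.

Along the curve $u\mapsto(u,\dots,u^{2k})$, place $kH$ *sites* alternating with $kH+1$ *separators*. Each site has mass $2w_0$ and each separator has mass $w_0$. One further point has the remaining mass $w_1\ge1/2$. Arrange the sites in $k$ groups of $H$, so that $v$ selects a set $J^*$ of $k$ sites. The means are:

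| Point | Action 1 | Action 2 |
|---|---|---|
| Site $j$ | $\frac58\mathbb 1\{U_2>\alpha/2\}$ | $\frac12-\frac\alpha4+\delta\mathbb 1\{j\in J^*\}$ if $U_2\le\frac12$; otherwise $1$ |
| Separator | $\frac58$ | $0$ |
| Further point | $\frac12+\gamma U_1$ | $\frac12+\gamma U_1$ |

On the curve, linear rules are thresholded polynomials of degree at most $2k$, so they switch action at most $2k$ times. If a rule gives action 2 to a set $J$ of sites and to $b$ separators, it follows that $|J|\le k+b$. Some linear rule $\pi^*$ has $J=J^*$ and $b=0$. It maximizes welfare, because

$$\frac{\mathcal Q(\pi^*)-\mathcal Q(\pi)}{w_0}=\Big(\frac14+\frac{3\alpha}8\Big)(k-|J|)+\delta|J^*\setminus J|+\frac58b\ge0.$$

Suppose $b\le k$. The mass with CAPE below $1/2$ is $z=w_0\big(|J|+b+\alpha(kH-|J|)\big)\le\alpha$. The further point supplies the rest of the tail, so

$$\alpha\mathcal V_\alpha(\pi)=\frac\alpha2+w_0\Big(-\frac{\alpha kH}2+\frac\alpha4|J|+\delta|J\cap J^*|-\frac b2\Big)+\frac{\gamma(\alpha-z)^2}{2w_1}.$$

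The last term is $(\alpha/4)$-Lipschitz in $z\in[0,\alpha]$. Also, $z$ differs from its value at $\pi^*$ by at most $w_0\big(\big||J|-k\big|+b\big)$. Using $|J|-k\le b$, we obtain

$$\frac\alpha{w_0}\big(\mathcal V_\alpha(\pi^*)-\mathcal V_\alpha(\pi)\big)\ge\delta|J^*\setminus J|+\Big(\frac12-\frac{3\alpha}4\Big)b\ge\frac\delta2|J\triangle J^*|.$$

Suppose instead $b>k$. Then mass at least $\alpha/4$ has mean zero. Completing the tail from the further point gives $\mathcal V_\alpha(\pi)\le\frac34\cdot\frac{17}{32}=\frac{51}{128}$. The formula above gives $\mathcal V_\alpha(\pi^*)\ge\frac7{16}$, so the gap exceeds $1/32$.

Thus $\pi^*$ is optimal. Distinct candidate sets $J^*$ have symmetric difference at least $k/2$. An error of the nearest-set test implies $|J\triangle J^*|\ge k/4$, and hence regret at least $(1-\lambda)\delta/32$.

Finally, we check the condition on $\omega_{\pi^*}$. We have $\beta_{\pi^*}\in[\frac12,\frac{17}{32}]$. The further point contributes at most $Lu/3$ to $\omega_{\pi^*}(u)$. The low halves of the selected sites have mass $\alpha/4$ and lie at distance at least $\alpha/8$. All other values have total mass at most $1/2$ and lie at distance at least $3/32$. Therefore $\omega_{\pi^*}(u)\le(L/3+8)u\le Lu$. ∎

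## B Proof of Technical Lemmas

### B.1 Proof of Lemma 2.2

Draw $x$ uniformly from a list and $T$ uniformly among the subsets of $\mathcal A$. Two different actions are separated by $T$ with probability $1/2$. The $L_1$ distance between the functions defining $d$ is therefore half the Hamming distance between the policies. By (H1), $N_H(\eta,\Pi)\le e(d+1)(4e/\eta)^d$, which also gives $\kappa(\Pi)\le C\sqrt d$.

Conversely, apply (H2) with $H=2$ to $d$ shattered pairs $(x_i,T_i)$. This gives the separated policies. A ball of radius below $1/8$ contains at most one of them, so $\kappa(\Pi)\ge\sqrt d/8$. The same argument shows that $d$ is finite. Finally, $|\Pi|\ge2$ gives $d\ge1$. ∎

### B.2 Proof of Lemma 3.1

For $|y|\le h$, concavity gives $\ell(z,y)\le(z+y)^-$. The difference of these functions is 1-Lipschitz in $y$, which proves the upper bound.

If $|z|\ge h$, then $\ell(z,y)$ equals $0$ or $z+y$, and both are at least $(z+y)^-$. If $|z|<h$, then

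$$\ell(z,y)=w(z)\cdot(z+y)-\frac{h^2-z^2}{2h}\ge(z+y)^--\frac h2.\qquad∎$$

### B.3 Proof of Lemma A.1

We first show that, on any list of points,

$$\text{the masked policies have a Hamming $\eta$-net of log-cardinality at most }Cd\log(e/\eta).\tag{11}$$

Take an $\eta/2$-net of $\Pi$. If $\pi(x)=\pi'(x)$, then $v_{\pi,b}(x)=v_{\pi',b}(x)$. For each center $\pi'$, the supports of $v_{\pi',b}$ increase with $b$, so at most $2/\eta+1$ thresholds give an $\eta/2$-net of these maps. Lemma 2.2 now yields (11).

In the proper version, the sets $\{\chi_\pi<b\}$ are the supports of the masked policies. By (11) with $\eta=1/9$ and (H2), their VC dimension is at most $Cd$. In the override version they are nested, so the same bound holds.

Assumption 3.2 gives $Cd\log(Cn/d)\le\alpha n/2$ when $C_0$ is large enough. By (H3), for every $u>0$, each of the inequalities

$$PF\le2P_nF+\frac\alpha2+\frac{4u}n,\qquad P_nF\le2PF+\frac\alpha2+\frac{4u}n$$

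holds for all $F$ with probability at least $1-4e^{-u}$. Taking $u=\log(20/\Delta)$ proves the first assertion. Integrating the second tail bound proves the other. ∎

### B.4 Proof of Lemma A.2

**Local entropy.** Let $N=\max\{\alpha n,\ \sup_{PF\le15\alpha}nP_nF\}$, with $F$ as in Lemma A.1, and let $\Sigma=N+\sum_i\rho(X_i)^2$. Then $\mathbb EN\le\mathbb E\Sigma\le C\alpha n$. Each $v\in\mathcal F$ is nonzero at no more than $N$ sample points.

On the sample, $\mathcal F$ can be approximated to within $\eta N$ disagreements by a set of log-cardinality at most $CD\log(e/\eta)$. In the proper version, this follows from (11) at radius $\eta\alpha$. In the override version the sets $F$ are nested, so all members of $\mathcal F$ vanish outside one set of at most $N$ sample points. We apply (11) on that set.

**Chaining.** By symmetrization, it suffices to bound $\mathbb E\sup_v|\sum_i\sigma_ig_v(Z_i)|$ for independent fair signs $\sigma_i$. We condition only on the covariates.

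Put $\eta_0=1$ and $\eta_j=2^{-2^j}$ for $j\ge1$. Let $j_*$ be the first $j\ge1$ with $\eta_jN\le D$, so that $2^{j_*}\le C\log(eN/D)$. For $v\in\mathcal F$, set $v^0=0$ and let $v^j$ be its approximation at radius $\eta_jN$.

There are at most $\exp(CD2^j)$ links $(v^{j-1},v^j)$. Each changes a set $I$ of at most $2\eta_{j-1}N$ indices. By Cauchy–Schwarz,

$$\sum_{i\in I}(1+\rho(X_i))\le|I|+\sqrt{|I|\,\Sigma}\le C\sqrt{\eta_{j-1}}\,\Sigma.$$

The variables $\sigma_i(g_{v^j}-g_{v^{j-1}})(Z_i)$ are conditionally independent, centered and bounded by $4/\varepsilon$. Their variances sum to at most $C\sqrt{\eta_{j-1}}\,\Sigma/\varepsilon$. By (H4), level $j$ contributes at most

$$C\eta_{j-1}^{1/4}\sqrt{2^jD\Sigma/\varepsilon}+C2^jD/\varepsilon.$$

The remainder after level $j_*$ is at most $4D/\varepsilon$. Summing over levels and applying Jensen's inequality gives

$$n\,\mathbb E\sup_{v\in\mathcal F}|(P_n-P)g_v|\le C\sqrt{\frac{D\alpha n}\varepsilon}+\frac{CD}\varepsilon\log\frac{C\alpha n}D.$$

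Put $u=\alpha\varepsilon n/D$. Since $u\ge\log^2(e/\varepsilon)$, we have $\log(Cu/\varepsilon)\le C\sqrt u$. The first term therefore absorbs the second.

**Concentration.** For $v\in\mathcal F$,

$$Pg_v^2\le\frac4\varepsilon\big(15\alpha+\sqrt{15\alpha}\,\|\rho\|_2\big)\le\frac{C\alpha}\varepsilon.$$

Now (H5) and $t\le\alpha\varepsilon n$ give the first bound. The second follows from the same argument with $N=n$, $D=d$, and $\alpha$ replaced by $1$. It uses the fact that $\pi\mapsto\tilde\pi$ does not increase Hamming distances. ∎

## C Helper Results

**(H1)** (Haussler, 1995.) A binary class of VC dimension $d$ contains an $\eta$-net of size at most $e(d+1)(2e/\eta)^d$ in $L_1$ of any probability measure, for $\eta\in(0,1]$.

**(H2)** (Gilbert–Varshamov.) For $H\ge2$, the set $[H]^k$ contains at least $\max\{e^{k/8},\,2^{-k}H^{3k/4}\}\ge H^{ck}$ vectors that pairwise differ in at least $k/4$ coordinates.

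**(H3)** (Vapnik–Chervonenkis; Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma.) For a class of sets of VC dimension at most $V\le2n$, with probability at least $1-4e^{-u}$, every member satisfies $PF\le2P_nF+4(V\log(2en/V)+u)/n$. The same holds with $P$ and $P_n$ exchanged.

**(H4)** (Bernstein; Boucheron et al., 2013, Chapter 2.) Suppose each of $m$ variables is a sum of independent centered terms bounded by $b$, with total variance at most $V$. Their largest absolute value has expectation at most $C(\sqrt{V\log2m}+b\log2m)$.

**(H5)** (Talagrand–Bousquet; Boucheron et al., 2013, Chapter 12.) For a separable class with $|g|\le b$ and $Pg^2\le V$, let $G=\sup_g|(P_n-P)g|$. With probability at least $1-e^{-u}$, $G\le2\mathbb EG+C\sqrt{Vu/n}+Cbu/n$.

**(H6)** (Tsybakov, 2009, Chapter 2.) If $m\ge2$ and $\mathrm{KL}(P_j\|P_0)\le\frac1{10}\log m$ for all $j\in[m]$, then every test errs with probability at least $1/4$ under some $P_j$. This follows from Fano's inequality for $m\ge4$ and from Pinsker's inequality otherwise. For two laws, the larger error probability is at least $\frac14e^{-\mathrm{KL}(P_1\|P_2)}$, which exceeds $\Delta$ when the divergence is at most $t/4$.

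## D Further Discussion and Conclusions

Protecting the worst-off $\alpha$ fraction reduces the effective sample size to $\alpha\varepsilon n$. Requiring the output to lie in $\Pi$ can cost a further factor $\log(e/\alpha)$ in samples.

Theorem 3.3 also gives a statistical guarantee for the constrained problem left open by Anonymous (n.d.). Let $\pi^\circ$ maximize $\mathcal Q$ over $\Pi$ subject to $\mathcal V_\alpha\ge v_0$, and let $x$ bound the errors in claims 1 and 2 at $\pi^\circ$. In the proper version, maximize $\hat{\mathcal Q}$ subject to $\hat{\mathcal V}\ge v_0-x$. On the event of the theorem, $\pi^\circ$ is feasible. The output therefore has CVaR at least $v_0-2x$ and welfare at least $\mathcal Q(\pi^\circ)-C(S+B_1)$.

The results have three limitations. The optimal bandwidth depends on $p$, $r$ and $L$. The nuisance lower bounds assume only that the estimates meet given error bounds, so additional smoothness could allow faster rates. Finally, we prove that the proper-learning logarithm is necessary for two families of classes, and leave open exactly which classes incur it.
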